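# How large must the circulant be? Convergence thresholds for the embedding iteration on positive definite Toeplitz equations

Claude

*Autonomous unpublished manuscript*

**Keywords:** Toeplitz matrices, circulant matrices, indefinite embeddings, inertia, lower bounds

## Abstract

This paper determines what can be gained by enlarging the circulant in the iteration of Ferreira and Domínguez, which replaces $n$ Toeplitz equations by $m\ge 2n$ circulant equations. The Toeplitz matrices are real, symmetric and positive definite, and the circulants are real. For even $n$, every such matrix has a convergent symmetric embedding of size $m$ if and only if $m\ge 3n$. The same holds for odd $n\ge3$, except that the single size $3n-1$ is left undecided. The circulant must in general be indefinite. If it may also be nonsymmetric, size $2n+1$ suffices. At size $2n$, the condition number up to which convergence can be guaranteed is only $1+(\pi/\sqrt2+o(1))/\ln n$. Finally, for $n\ge3$ and every $m\ge4n$, the optimal worst-case convergence factor of symmetric embeddings, over matrices of condition number at most $\kappa$, is exactly $(\kappa-1)^2/(\kappa^2+6\kappa+1)$.

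## 1. Introduction

A positive definite Toeplitz system $Tx=y$ of order $n$ can be solved directly in $O(n^2)$ operations [1], or in $O(n\log^2n)$ operations by superfast algorithms [2]. For many classes of matrices, conjugate gradients with a circulant preconditioner reduce the cost to $O(n\log n)$ [3,4].

Ferreira and Domínguez [5] proposed a simpler procedure. They embed $T$ in a circulant $C$ and multiply alternately by $C^{-1}$ and $C$, restoring the known data after each product. For circulants of size $2n$ they characterize convergence. They also give an efficient sufficient test, $d<3+2\sqrt2$, where $d$ is a ratio formed from four eigenvalues, and bound the convergence factor by $(d-1)^2/(4d)$. They identify ill-conditioning as the limitation of the method, and suggest that larger circulants may have theoretical advantages.

The iteration is governed by the leading block of $C^{-1}$. This block has been studied as a preconditioner in [4,6–9], mostly through the clustering of eigenvalues under assumptions on the generating function. The size of the circulant has been studied for another purpose, that of making $C$ nonnegative definite. If $T$ has condition number $\kappa$, size $O(\kappa n^2)$ is enough [10], and so is $O(\kappa^{1/2}n^{5/4})$ [11]. Negative results for circulant-like preconditioners are known in the multilevel case [12]. We know of no earlier result on the size that the iteration of [5] needs in order to converge.

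This paper treats that question, allowing all the free entries of $C$ to depend on $T$. The main result is that the critical size for symmetric circulants is $3n$, up to one undecided size when $n$ is odd. The table summarizes what we prove, for real symmetric positive definite $T$, $n\ge2$ and $m\ge2n$.

| Real circulants allowed | Does every $T$ have a convergent embedding? |
|---|---|
| Positive definite, any size | No (Theorem 2) |
| Symmetric, $m\ge3n$ | Yes (Theorem 3) |
| Symmetric, $m\le3n-1$ ($n$ even) or $m\le3n-2$ ($n$ odd) | No (Theorem 4) |
| Not necessarily symmetric, $m=2n+1$ | Yes (Theorem 6) |

We also settle the two ends of the range of sizes. At size $2n$ the method can diverge, for every value of its parameter, on matrices whose condition number tends to one, and we find the sharp constant. From size $4n$ on, the best rate attainable with symmetric circulants no longer depends on the size, and for $n\geq3$ we compute its worst case exactly.

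Section 2 collects the classical tools, and Section 3 relates convergence to the inertia of $C$. The threshold $3n$ is established in Section 4. Section 5 deals with size $2n$ and with the rate of convergence.

## 2. Preliminaries

Throughout, $n\ge2$ and $m\ge2n$. Matrices are real, indices start at zero, and $\|\cdot\|$ is the spectral norm. We write $\mathcal P_n$ for the set of symmetric positive definite Toeplitz matrices $T=(t_{i-j})$ of order $n$, and $\kappa(T)$ for the condition number. For symmetric matrices, $A<B$ means that $B-A$ is positive definite, and $\nu(A)$ is the number of negative eigenvalues. The all-ones vectors of lengths $m$ and $n$ are $\mathbf 1$ and $u$, respectively.

A circulant of size $m$ has the form $C=(c_{i-j})=\sum_kc_kZ^k$, where $Z$ is the cyclic shift and indices are read modulo $m$. Its eigenvalues are
$$\lambda_j(C)=\sum_kc_ke^{-ik\theta_j},\qquad \theta_j=2\pi j/m .$$
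Symmetric circulants correspond to real sequences with $\lambda_j=\lambda_{-j}$. For a trigonometric polynomial $p(\theta)=\sum_kp_ke^{ik\theta}$, Fourier inversion gives
$$\frac1m\sum_{j=0}^{m-1}\lambda_j(C)\,p(\theta_j)=\sum_kp_kc_k. \tag{1}$$
Given a set $N$ of indices modulo $m$, put
$$p_N(\theta)=\prod_{j\in N}\Big(\cos\frac{\pi}{m}-\cos(\theta-\theta_j)\Big). \tag{2}$$
This polynomial has degree $|N|$. It is negative at the nodes $\theta_j$ with $j\in N$ and positive at the other nodes.

We need three classical facts.

**(A)** *A nonzero symmetric circulant with $c_0=\dots=c_{k-1}=0$ has at least $k$ negative eigenvalues.* This is a form of the sign-change principle for Chebyshev systems [13]. To verify it, let $N$ index the negative eigenvalues and use $p_N$ in (1). The left-hand side is positive, and the right-hand side vanishes if $|N|<k$.

**(B)** *Let $C=\begin{bmatrix}A&B\\B'&D\end{bmatrix}$ be nonsingular, and let $M$ be the block of $C^{-1}$ in the position of $A$. Then $M$ is nonsingular if and only if $D$ is, and in that case $M^{-1}=A-BD^{-1}B'$. If moreover $C$ is symmetric, then $\nu(C)=\nu(D)+\nu(M)$.* The last identity is Haynsworth's inertia formula [14].

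**(C)** *For every positive semidefinite Toeplitz matrix $M$ there is a nonnegative measure $\mu$ on the unit circle such that $x^*Mx=\int|\sum_kx_kz^k|^2\,d\mu$ for all complex $x$.* This is the Carathéodory–Toeplitz theorem [15].

## 3. The method

Let $E$ consist of the first $n$ columns of the identity of order $m$. An *embedding* of $T\in\mathcal P_n$ is a nonsingular circulant $C$ with $E^{\mathsf T}CE=T$. The entries $c_n,\dots,c_{m-n}$ are free. We denote by $C_0$ the circulant, possibly singular, in which they are all zero.

One step of the algorithm in [5] computes $CEx_k$, overwrites its first $n$ entries with $y$, applies $C^{-1}$, and keeps the first $n$ entries of the result. Thus
$$x_{k+1}=x_k+M(y-Tx_k),\qquad M=E^{\mathsf T}C^{-1}E. \tag{3}$$
Note that $M$ is Toeplitz. The *convergence factor* $r(C)$ is the spectral radius of $I-MT$, and $C$ is called *convergent* if $r(C)<1$. Since $MT$ is similar to $T^{1/2}MT^{1/2}$, a symmetric embedding is convergent if and only if
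$$0<M<2T^{-1}. \tag{4}$$

Condition (4) allows $C$ to be indefinite, but it limits the number of negative eigenvalues.

**Theorem 1.** *Let $C$ be a symmetric embedding of $T\in\mathcal P_n$ with $M>0$. Then $\nu(C)\le m-2n$, and at least $3n-m$ eigenvalues of $MT$ are greater than or equal to one.*

**Proof.** Partition $C$ as in (B), with $A=T$. The block $D$ has order $m-n\ge n$ and contains $T$ as a principal submatrix. It therefore has at least $n$ positive eigenvalues, and $\nu(C)=\nu(D)\le m-2n$.

By congruence, the number of eigenvalues of $MT$ below one is
$$\nu(T-M^{-1})=\nu(BD^{-1}B^{\mathsf T})\le\nu(D)\le m-2n. \qquad\square$$

Is there any need for negative eigenvalues, if the size is unrestricted? The next result shows that there is.

**Theorem 2.** *Every positive definite embedding of $T\in\mathcal P_n$, of any size, satisfies*
$$r(C)\ge\frac{t_k^2}{t_0^2-t_k^2},\qquad 0<k<n.$$
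*In particular, none is convergent if $|t_k|\ge t_0/\sqrt2$ for some such $k$.*

**Proof.** When $C>0$, the Schur complement $M^{-1}$ satisfies $x^{\mathsf T}M^{-1}x=\min\{a^{\mathsf T}Ca: E^{\mathsf T}a=x\}$. Taking $x=e_0$ and $a=e_0-(t_k/t_0)e_{m-k}$ gives $x^{\mathsf T}M^{-1}x\le t_0-t_k^2/t_0$. The largest eigenvalue of $MT$ is at least
$$\frac{x^{\mathsf T}Tx}{x^{\mathsf T}M^{-1}x}\ge \frac{t_0^2}{t_0^2-t_k^2}.\qquad\square$$

**Remark.** Let $n$ be even, $t_0=(\kappa+1)/2$, $t_{\pm n/2}=(\kappa-1)/2$, and let the other entries vanish. The quantity $d$ of [5, Eq. (13)] then equals $\kappa$, and Theorem 2 gives $r(C)\ge(d-1)^2/(4d)$. So positive definite circulants, however large, improve neither the rate bound nor the constant $3+2\sqrt2$ of [5].

## 4. Analysis for symmetric embeddings

We begin with the positive result. The idea is to add to $C_0$ a large indefinite circulant whose leading block is zero, but whose inverse has a positive definite leading block.

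**Theorem 3.** *If $m\ge3n$, every $T\in\mathcal P_n$ has a convergent symmetric embedding of size $m$. For $m=3n$ one may take $C=C_0-5\|C_0\|(Z^n+Z^{-n})$, and then*
$$r(C)\le1-\frac{\lambda_{\min}(T)}{20\|C_0\|}. \tag{5}$$

**Proof.** First let $m=3n$ and $H=-(Z^n+Z^{-n})$. Then $H^2=2I-H$, so the eigenvalues of $H$ are $1$ and $-2$, and $H^{-1}=(I+H)/2$. In particular, $\|H^{-1}\|=1$ and $E^{\mathsf T}H^{-1}E=I/2$. With $b=\|C_0\|$, the matrix $C=C_0+5bH$ is nonsingular and
$$\|C^{-1}-(5bH)^{-1}\|\le\frac{b}{5b\cdot4b}=\frac1{20b}.$$
Hence $I/(20b)\le M\le3I/(20b)$. Since $\|T\|\le b$, this proves (5).

For general $m\ge3n$, it suffices to find a nonsingular symmetric circulant $H$ with
$$E^{\mathsf T}HE=0,\qquad E^{\mathsf T}H^{-1}E>0. \tag{6}$$
Indeed, for $C=C_0+\alpha H$ we then have $\alpha M\to E^{\mathsf T}H^{-1}E$ as $\alpha\to\infty$, so (4) holds for large $\alpha$.

The real trigonometric polynomials of degree less than $n$ form a space of dimension $2n-1$. There is therefore a nontrivial relation
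$$\sum_j\eta_jp(\theta_j)=0 \tag{7}$$
on this space, involving only the $2n$ indices $j=1-n,\dots,n$. Take two consecutive indices among these, and let $p$ be the product of $\sin((\theta-\theta_l)/2)$ over the other $2n-2$. It has the same nonzero sign at the two chosen nodes. Thus consecutive weights are both zero or have opposite signs, and so the weights alternate strictly. We may assume that the negative ones are those indexed by $N=\{1-n,3-n,\dots,n-1\}$.

Now give each of the remaining $m-2n$ nodes a small positive weight. Evaluations at any $2n-1$ nodes span the dual space, so (7) can be restored by a small change of the original weights, which preserves their signs. Define $H=(h_{i-j})$ by $\lambda_j(H)=\eta_j+\eta_{-j}$. Since $N=-N$, this is a nonsingular symmetric circulant with $\nu(H)=n$. By (1) and (7), $h_0=\dots=h_{n-1}=0$. By (A), $h_n\ne0$.

The trailing block of $H$ of order $2n$ is therefore $\begin{bmatrix}0&R\\R^{\mathsf T}&0\end{bmatrix}$, with $R$ triangular and nonsingular. This block is nonsingular and already has $n$ negative eigenvalues. By (B), the leading block of $H^{-1}$ of order $m-2n\ge n$ is positive definite, which gives (6). □

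Could a better choice of the free entries work at a smaller size? Our main result answers this with the Gaussian matrices
$$T_\delta=\big(e^{-\delta(i-j)^2}\big)_{0\le i,j<n},\qquad\delta>0,$$
which belong to $\mathcal P_n$ because the Gaussian has a positive Fourier transform.

**Theorem 4.** *Let $m_0=3n$ if $n$ is even, and $m_0=3n-1$ if $n$ is odd. There is a $\delta_n>0$ such that, for $0<\delta<\delta_n$, the matrix $T_\delta$ has no convergent symmetric embedding of any size $2n\le m<m_0$.*

**Proof.** Suppose the contrary. Then there is a sequence $\delta\to0$ with convergent symmetric embeddings $C_\delta$. Passing to a subsequence, we may assume that the size $m<m_0$ and the set
$$N=\{j\ne0:\lambda_j(C_\delta)<0\}$$
do not depend on $\delta$. All limits below are taken along further subsequences.

By Theorem 1, $|N|\le m-2n$. Also $N=-N$, so $|N|$ is even when $m$ is odd. The largest admissible size $m_0-1$ is odd for both parities of $n$. It follows that
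$$|N|\le n-2,\quad\text{with equality only if $n$ is even and } m\in\{3n-2,\,3n-1\}. \tag{8}$$

*Step 1: the limit of the circulants.* Apply (1) to $p=(2-2\cos\theta)p_N$, which has degree at most $n-1$. The right-hand side is $\sum_kp_ke^{-\delta k^2}=p(0)+O(\delta)=O(\delta)$. On the left, the term $j=0$ vanishes and all the others are positive. Hence
$$\lambda_j(C_\delta)=O(\delta)\quad(j\ne0),\qquad\lambda_0(C_\delta)\to m, \tag{9}$$
where the second statement follows from $\operatorname{tr}C_\delta=m$.

Let $\Delta=2I-Z-Z^{-1}$, whose eigenvalues are $2-2\cos\theta_j$. By (9) we may define the symmetric circulant
$$H=\lim\delta^{-1}\Delta C_\delta-2\cdot\mathbf 1\mathbf 1^{\mathsf T}.$$
For $|k|\le n-2$ we have $(2t_k-t_{k-1}-t_{k+1})/\delta\to2$, and so $h_k=0$. Moreover, $\lambda_0(H)=-2m$, and any other negative eigenvalue of $H$ has its index in $N$. By (A),
$$n-1\le\nu(H)\le|N|+1.$$
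Thus equality holds in (8). We are left with $n$ even, $m\in\{3n-2,3n-1\}$ and $\nu(H)=n-1$. A second use of (A) gives $h_{n-1}\ne0$.

*Step 2: the limit of the inverses.* By (9), $\delta\|C_\delta^{-1}\|$ is bounded away from zero. We may therefore define
$$G=\lim\frac{C_\delta^{-1}}{\|C_\delta^{-1}\|},\qquad\gamma=\lim\frac1{\delta\|C_\delta^{-1}\|}\in[0,\infty),\qquad\widehat M=E^{\mathsf T}GE\ge0.$$
From (9) we get $G\mathbf 1=0$, and consequently
$$HG=\gamma\Delta. \tag{10}$$
Since $\|G\|=1$ and $\nu(G)\le n-2$, fact (A) shows that $\widehat M\ne0$.

Condition (4) implies
$$T_\delta M_\delta T_\delta<2T_\delta. \tag{11}$$
Divide by $\|C_\delta^{-1}\|$ and use $T_\delta\to uu^{\mathsf T}$. This gives $u^{\mathsf T}\widehat Mu=0$, and hence $\widehat Mu=0$.

*Step 3: $\gamma=0$.* Put $w=GEu$. Its first $n$ entries vanish because $\widehat Mu=0$, and its entries sum to zero because $G\mathbf 1=0$. It is invariant under the reflection $k\mapsto n-1-k$ modulo $m$, which commutes with $G$ and fixes $Eu$. By (10),
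$$Hw=\gamma\,(e_0+e_{n-1}-e_n-e_{m-1}). \tag{12}$$

Suppose that $w\ne0$. Its first and last nonzero entries are equal, and their positions are $n+s$ and $m-1-s$ for some $s\ge0$. These positions differ by at least two, since the entries sum to zero. Thus $2s\le m-n-3$, which for both values of $m$ implies $s\le m-2n-1$. The index $k=2n-1+s$ therefore satisfies $n<k<m-1$, and (12) gives $(Hw)_k=0$.

On the other hand,
$$(Hw)_k=\sum_{l=n+s}^{m-1-s}h_{k-l}w_l,$$
where $k-l$ runs from $n-1$ down to $2n-m+2s\ge-(n-1)$. In this range only $h_{n-1}=h_{-(n-1)}$ is nonzero. The sum is therefore $h_{n-1}w_{n+s}$, or twice that number if the range reaches $-(n-1)$. In both cases it is nonzero. This contradiction shows that $w=0$, and (12) yields $\gamma=0$.

*Step 4: conclusion.* For $x=e_0-e_1$ we have $x^{\mathsf T}T_\delta x/\delta\to2$ and $T_\delta x/\delta\to v$, where $v_k=1-2k$. Evaluate (11) at $x$ and divide by $\delta^2\|C_\delta^{-1}\|$. In the limit,
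$$v^{\mathsf T}\widehat Mv\le4\gamma=0.$$
So $\widehat M$ annihilates both $u$ and $(u-v)/2=(0,1,\dots,n-1)^{\mathsf T}$. The measure that represents $\widehat M$ in (C) is then carried by the common zeros of $U(z)=1+z+\dots+z^{n-1}$ and $zU'(z)$. There are none, because the zeros of $U$ are simple and nonzero. Hence $\widehat M=0$, contrary to Step 2. □

**Remark.** Up to the end of Step 1, only the inequality $M>0$ was used. For $m\le3n-3$ and small $\delta$, therefore, no symmetric embedding of $T_\delta$ makes $M$ positive definite. Damping the correction in (3) by a positive factor cannot restore convergence at those sizes.

The Gaussian matrices are very ill-conditioned. To exclude the sizes up to $(3-\varepsilon)n$, however, a condition number of order $\varepsilon^{-2}$ is enough, no matter how large $n$ is.

**Theorem 5.** *For every integer $q$ with $1\le q\le n/12$ there is a $T\in\mathcal P_n$ with $\kappa(T)\le3(n/q)^2$ that has no convergent symmetric embedding of any size $2n\le m\le3n-12q$.*

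**Proof.** Let $\ell=\lceil n/q\rceil$, and let $A$ be the Toeplitz matrix with
$$a_k=1+\cos\frac{\pi k}{q\ell}\quad\text{if }q\mid k,\qquad a_k=0\quad\text{otherwise}.$$
Grouping the indices modulo $q$ splits $A$ into $q$ positive semidefinite blocks, each of rank at most $3$ and trace at most $2\ell$. Put $T=A+(q/n)I$. Then $\kappa(T)\le1+2\ell n/q\le3(n/q)^2$.

Suppose that (4) holds. Every nonzero $A'$ with $0\le A'\le T$ then satisfies
$$\operatorname{tr}(MA')<2\operatorname{rank}A'. \tag{13}$$
Let $A'$ be the block of $A$ on the indices $0,q,\dots,(\ell-1)q$, extended by zeros. The corresponding block of $M$ is Toeplitz, and (C) represents it by a measure $\mu$ of mass $M_{00}$. With $V(z)=1+z+\dots+z^{\ell-1}$,
$$\operatorname{tr}(MA')=\int\Big(|V(z)|^2+|V(e^{i\pi/\ell}z)|^2\Big)d\mu\ \ge\int\frac{|1-z^\ell|^2+|1+z^\ell|^2}{4}\,d\mu=M_{00}.$$
Hence $M_{00}<6$. Theorem 1, together with (13) applied to $A$, now gives
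$$3n-m\le\operatorname{tr}(MT)=\operatorname{tr}(MA)+qM_{00}<12q. \qquad\square$$

### 4.1. A result for nonsymmetric embeddings

An embedding of size $2n$ of a symmetric matrix is automatically symmetric, so Theorem 4 rules out that size altogether. With one more equation the symmetry can be broken, and the obstruction disappears.

**Theorem 6.** *Every $T\in\mathcal P_n$ has a convergent real embedding of size $2n+1$, not necessarily symmetric.*

**Proof.** Let $m=2n+1$ and
$$C=C_0+\beta(Z^n+Z^{-n})+\alpha(Z^n-Z^{-n}).$$
The eigenvalue $\lambda_0(C)$ does not depend on $\alpha$, and we fix $\beta$ so that it equals $u^{\mathsf T}Tu/m$. For $j\ne0$, the imaginary part of $\lambda_j(C)$ is $-2\alpha\sin n\theta_j$, where $\sin n\theta_j\ne0$. Thus $C$ is nonsingular for $\alpha>0$, and
$$MT\to\frac{uu^{\mathsf T}T}{u^{\mathsf T}Tu}\qquad(\alpha\to\infty).$$
One eigenvalue of $MT$ therefore tends to one.

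To locate the others, partition $C$ as in (B). We have $B=\alpha F+O(1)$ and $B'=-\alpha F^{\mathsf T}+O(1)$, where $F$ is the $n\times(n+1)$ difference matrix with $F_{ii}=-1$ and $F_{i,i+1}=1$. The block $D$ has order $n+1$ and depends on $\alpha$ only through its two corner entries $\beta\pm\alpha$. Let $T'>0$ be its central block of order $n-1$. The Schur complement of $T'$ in $D$ is $\alpha\begin{bmatrix}0&-1\\1&0\end{bmatrix}+O(1)$, so $D^{-1}\to\operatorname{diag}(0,T'^{-1},0)$. By (B),
$$\alpha^{-2}M^{-1}\to W=F\operatorname{diag}(0,T'^{-1},0)F^{\mathsf T}.$$
The matrix $W$ is positive semidefinite of rank $n-1$, so $T^{-1}W$ has $n-1$ positive eigenvalues $\mu_i$. The remaining eigenvalues of $MT$ are thus $\alpha^{-2}(\mu_i^{-1}+o(1))$. For large $\alpha$, all $n$ eigenvalues lie in the disk $|1-\lambda|<1$. □

## 5. Analysis for small and for large circulants

### 5.1. Circulants of size $2n$

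At the size analyzed in [5], the only free entry is $\alpha=c_n$. How well conditioned must $T$ be for some value of $\alpha$ to be sure to work?

**Theorem 7.** *Let $m=2n$. If $T\in\mathcal P_n$ and*
$$\kappa(T)\le1+\frac{\pi}{\sqrt2\,(\ln n+15)},$$
*then $\alpha=0$ gives a convergent embedding. Conversely, for every $n\ge149$ there is a $T\in\mathcal P_n$ with*
$$\kappa(T)\le1+\frac{\pi}{\sqrt2\,(\ln n-5)}$$
*for which no real $\alpha$ gives a convergent embedding.*

The logarithm has the same origin as in the norm of triangular truncation [16], and the example below is likewise of Hilbert type.

**Proof.** Write $C=\begin{bmatrix}T&S\\S&T\end{bmatrix}$, where $S$ is symmetric Toeplitz with $s_0=\alpha$ and $s_k=t_{n-k}$ for $0<k<n$. By (B), $(MT)^{-1}=I-(T^{-1}S)^2$. So $C$ is a convergent embedding if and only if
$$-T<\sqrt2\,S<T. \tag{14}$$
This is a restatement of the criterion in [5].

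For the first assertion we show that every symmetric Toeplitz matrix $X=(x_{i-j})$ of order $n$ satisfies
$$\Big|\sum_{|k|<n}x_ke^{ik\theta}\Big|\le\Lambda_n\|X\|,\qquad\Lambda_n=\frac2\pi\ln n+9. \tag{15}$$
For $|\theta|\le\pi$ put $\phi=|\theta|/2$, and consider the Dirichlet and Fejér kernels
$$\mathcal D=\frac{\sin(2n-1)\phi}{\sin\phi},\qquad\mathcal F_k=\frac{\sin^2k\phi}{k\sin^2\phi}.$$
Each $\mathcal F_k$ is nonnegative, with degree $k-1$ in $\theta$ and mean one. Hence
$$Q=1+5\mathcal F_n+\sum_{k=1}^n\Big(\frac2{\pi k}+\frac{3k}{n^2}\Big)\mathcal F_k$$
has degree less than $n$ and mean at most $\Lambda_n$.

We claim that $Q\ge|\mathcal D|$. If $\sin\phi<1/n$, then $n\phi<\pi/2$, and $5\mathcal F_n\ge20n/\pi^2>|\mathcal D|$. Suppose that $\sin\phi\ge1/n$. The identity $\sum_{k\ge1}k^{-2}\sin^2k\phi=\phi(\pi-\phi)/2$, in which the terms with $k>n$ contribute at most $1/n$, gives
$$\sum_{k=1}^n\frac{2}{\pi k}\mathcal F_k\ge\frac1{\sin\phi}-\frac\pi4-\frac2{\pi n\sin^2\phi}.$$
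Also,
$$\sum_{k=1}^n\frac{3k}{n^2}\mathcal F_k=\frac{3}{4n^2\sin^2\phi}\Big(2n+1-\frac{\sin(2n+1)\phi}{\sin\phi}\Big)\ge\frac3{4n\sin^2\phi}.$$
Adding these bounds, we find $Q\ge1/\sin\phi\ge|\mathcal D|$.

By the Fejér–Riesz theorem [15], a nonnegative trigonometric polynomial $p$ of degree less than $n$ is the squared modulus of an algebraic polynomial of degree less than $n$. Consequently $|\sum_kp_kx_k|\le p_0\|X\|$. Applying this to translates of $(Q+\mathcal D)/2$ and $(Q-\mathcal D)/2$ and subtracting proves (15).

Now scale $T$ so that its spectrum lies in $[1,\kappa]$, with $\kappa=\kappa(T)$, and write
$$T=\frac{\kappa+1}2I+\frac{\kappa-1}2X,\qquad\|X\|\le1. \tag{16}$$
For $\alpha=0$, the matrix $S$ is $(\kappa-1)/2$ times a block of a circulant whose eigenvalues are values of the sum in (15). The hypothesis gives $\|S\|\le(\kappa-1)\Lambda_n/2<1/\sqrt2$, and (14) follows.

For the converse, let $L=\lfloor n/2\rfloor+1$ and, for $k\geq1$,
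$$b_k=\frac2{\pi k}\Big(1-\frac kL\Big)\quad\text{if $k<L$ is odd},\qquad b_k=0\quad\text{otherwise}.$$
Let $X$ be the symmetric Toeplitz matrix with $x_{n-k}=b_k$ for $1\le k\le n$. Its nonzero entries lie in the upper right block of order $\lfloor n/2\rfloor$ and in the transposed block. Reversing the columns of the former gives the Hankel matrix $(b_{i+j+1})$. The $b_k$ are Fourier coefficients of a Fejér mean of $i\operatorname{sgn}\theta$, which has modulus at most one. Up to the order of its columns, the Hankel matrix is a submatrix of the operator of multiplication by that function. Hence $\|X\|\le1$.

Define $T$ by (16), with $\kappa=1+\pi/(\sqrt2(\ln n-5))$, so that $I\le T\le\kappa I$. The Rayleigh quotients of $S$ at $u$ and at $((-1)^k)_k$ are $\alpha\pm(\kappa-1)\sigma$, where
$$\sigma=\sum_kb_k\Big(1-\frac kn\Big)\ge\frac2\pi\sum_{\substack{k<L\\k\text{ odd}}}\Big(\frac1k-\frac2L\Big)\ge\frac{\ln L-2}\pi\ge\frac{\ln n-2.7}\pi.$$
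Whatever the value of $\alpha$, it follows that
$$\sqrt2\,\|S\|\ge\sqrt2(\kappa-1)\sigma\ge1+\frac{2.3}{\ln n-5}>\kappa\ge\|T\|,$$
since $\pi/\sqrt2<2.3$. Thus (14) fails. □

**Remark.** For $n=10^6$ the matrix just constructed has condition number below $1.26$. Good conditioning alone does not make size $2n$ safe.

### 5.2. The best rate of convergence

Once convergence is assured, can more equations buy more speed? We first show that, for symmetric embeddings, size $4n$ already offers everything that any size can, up to approximation.

**Theorem 8.** *Let $m\ge4n$ and $T\in\mathcal P_n$. The matrices $M$ arising from symmetric embeddings of $T$ of size $m$ are dense in the space of symmetric Toeplitz matrices of order $n$.*

**Proof.** For $0\le j\le\lfloor m/2\rfloor$, let $P_j$ be the symmetric circulant with eigenvalue one at the indices $\pm j$ and zero elsewhere. Then $V_j=E^{\mathsf T}P_jE$ is a positive multiple of the Toeplitz matrix with entries $\cos k\theta_j$. The numbers $\cos\theta_j$ are distinct, and $\cos k\theta$ is a polynomial of degree $k$ in $\cos\theta$. Hence any $n$ of the $V_j$ form a basis of the symmetric Toeplitz matrices.

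Split the indices into a set $J$ of $n$ elements and a set $J'$ of at least $n+1$ elements. The matrices $\sum_{j\in J}g_jV_j$ with all $g_j\ne0$ are dense, so it suffices to approximate one of these. Choose $a_j$ and $\eta_j$ such that
$$\sum_{j\in J'}a_jV_j=T-\sum_{j\in J}g_j^{-1}V_j,\qquad\sum_{j\in J'}\eta_jV_j=0.$$
Each $V_j$ with $j\in J'$ is a combination of the others in that set, so a generic relation has all $\eta_j\ne0$. For large $\alpha$,
$$C=\sum_{j\in J}g_j^{-1}P_j+\sum_{j\in J'}(a_j+\alpha\eta_j)P_j$$
is a symmetric embedding of $T$, and $M\to\sum_{j\in J}g_jV_j$ as $\alpha\to\infty$. □

This reduces the search for the best rate to a question about Toeplitz approximate inverses, whose worst case can be found exactly.

**Theorem 9.** *Let $n\ge3$, $\kappa\ge1$ and $m\ge4n$. Then*
$$\sup_{\substack{T\in\mathcal P_n\\\kappa(T)\le\kappa}}\ \inf_C\ r(C)=\frac{(\kappa-1)^2}{\kappa^2+6\kappa+1}, \tag{17}$$
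*where $C$ ranges over the symmetric embeddings of $T$ of size $m$. Moreover, there is one matrix of condition number $\kappa$ for which no symmetric embedding of any size has a smaller convergence factor.*

**Proof.** Denote the right-hand side by $\rho_*$. For the upper bound, scale $T$ so that its spectrum lies in $[1,\kappa]$. The Chebyshev polynomial preconditioner of degree one [17],
$$M_*=\frac{8\big((\kappa+1)I-T\big)}{\kappa^2+6\kappa+1},$$
is symmetric Toeplitz. On $[1,\kappa]$ we have $\kappa\le\lambda(\kappa+1-\lambda)\le(\kappa+1)^2/4$, so the spectrum of $M_*T$ lies in $[1-\rho_*,1+\rho_*]$. Theorem 8 gives $\inf_C r(C)\le\rho_*$.

For the lower bound, let $t_0=(\kappa+1)/2$, $t_{\pm(n-1)}=(\kappa-1)/2$, and let the other entries vanish. The unit vectors $v_\pm=(e_0\pm e_{n-1})/\sqrt2$ and $e_1$ are eigenvectors of $T$, with eigenvalues $\kappa$, $1$ and $(\kappa+1)/2$, and $\kappa(T)=\kappa$. For any symmetric embedding, $r=r(C)$ equals $\|I-T^{1/2}MT^{1/2}\|$. Therefore
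$$v_+^{\mathsf T}Mv_+\ge\frac{1-r}\kappa,\qquad v_-^{\mathsf T}Mv_-\ge1-r,\qquad e_1^{\mathsf T}Me_1\le\frac{2(1+r)}{\kappa+1}.$$
The diagonal of $M$ is constant, so the first two quadratic forms add up to twice the third. Hence $(1-r)(\kappa+1)^2\le4\kappa(1+r)$, that is, $r\ge\rho_*$. □

### 5.3. An example and discussion

Take $n=2$, $t_0=1$ and $t_1=0.9$. By Theorem 2, no positive definite embedding converges, whatever its size. By (14), no embedding of size four converges. The circulant of size six with first column
$$(1,\ 0.9,\ -4,\ 0,\ -4,\ 0.9)$$
has eigenvalues $-5.2,\ 5.9,\ 4.1,\ -8.8,\ 4.1,\ 5.9$. The eigenvalues of $MT$ are approximately $0.116$ and $0.011$, so this indefinite embedding converges, though slowly.

Slow convergence on some ill-conditioned matrices is unavoidable with symmetric embeddings, because the value in (17) is $1-8/\kappa+O(\kappa^{-2})$. On the other hand, (15) gives $\|C_0\|\le\Lambda_n\|T\|$, so the explicit embedding of size $3n$ satisfies
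$$r(C)\le1-\frac1{20\Lambda_n\,\kappa(T)}.$$
For large $\kappa$, its worst-case number of iterations is thus within a factor $O(\log n)$ of the best possible for symmetric embeddings of any size. Setting it up takes one FFT, which yields $\|C_0\|$ and the eigenvalues of $C$.

All these statements refer to exact arithmetic. The embeddings in Theorems 6 and 8 involve a large parameter, and we make no claim about their numerical stability or their efficiency relative to preconditioned conjugate gradients.

## 6. Conclusions

Enlarging the circulant does remove the convergence restrictions of [5] for positive definite Toeplitz equations, provided that the circulant is allowed to be indefinite. With symmetric circulants the price is $3n$ equations. For even $n$ no size from $2n$ to $3n-1$ works for all matrices, and for odd $n$ at most one equation can be saved. A nonsymmetric circulant of size $2n+1$ always suffices, whereas size $2n$ can fail on matrices with condition number arbitrarily close to one. Beyond size $4n$, symmetric embeddings gain nothing further in their optimal convergence factor.

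Two questions remain open. The first is whether symmetric embeddings of size $3n-1$ always suffice when $n$ is odd. The second is the exact size required for a given bound $\kappa$ on the condition number. Theorems 3 and 5 place it between $(3-O(\kappa^{-1/2}))n$ and $3n$, for large fixed $\kappa$ and large $n$.
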